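# SHORT PROOFS OF LI'S CONVERGENCE CRITERIA FOR THE ROBBINS-MONRO PROCEDURE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider the scalar Robbins-Monro procedure $X_{n+1}=X_n-a_n(Y_n-\alpha)$ with errors $\xi_j=Y_j-M(X_j)$ and positive steps satisfying $a_n\to0$ and $\sum a_n=\infty$. Under linear growth, separation and sign conditions on $M$, Li (1994) proved that

$$\lim_{n\to\infty}\sup_{k\ge n}\frac{\left|\sum_{j=n}^k a_j\xi_j\right|}{1+\sum_{j=n}^k a_j}=0\quad\text{a.s.}$$

implies almost sure convergence to the root, and that the converse holds when $M$ is continuous there. Li also proved that, for centered i.i.d. errors and $a_j=j^{-1/p}$ with $p\ge1$, this condition is equivalent to $E|\xi_1|^p<\infty$. The sufficiency part extends to martingale differences with dominated conditional tails. We give short, self-contained proofs of these results by reflecting the error sums at zero. The first result reduces to iterating one inequality. The second follows from one stopping argument, which is the same for every $p\ge1$.

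*Key words and phrases:* Lindley recursion, martingale differences, maximal inequality, stochastic approximation.

## 1. Introduction

Suppose that a regression function $M$ on the real line crosses a known level $\alpha$ at an unknown point $\theta$. The procedure of Robbins and Monro (1951) looks for $\theta$ by taking a noisy measurement $Y_n=M(X_n)+\xi_n$ at the current estimate $X_n$ and moving to

$$X_{n+1}=X_n-a_n(Y_n-\alpha).$$

Under the conditions listed in Section 2, Li (1994) characterized the error sequences for which $X_n\to\theta$. Li then verified the criterion for $a_n=n^{-1/p}$ and martingale differences whose conditional tails are dominated by a tail with finite $p$th moment.

Several other results are close to these. Kulkarni and Horn (1996) gave an elementary deterministic proof of a differently formulated criterion in Hilbert space. Wang, Chong and Kulkarni (1996) showed that four such criteria are equivalent. For i.i.d. variables, related moment characterizations occur in the theory of delayed sums and Riesz means; see Chow (1973) and Bingham and Tenenbaum (1986). Karandikar, Rao and Vidyasagar (2025) treated steps of order $n^{-1/p}$ for i.i.d. errors and $1\le p<2$, under a contraction hypothesis. Nguyen, Nguyen, Nguyen and Maguluri (2026) used Lyapunov functions to handle vector procedures with state-dependent errors. They argue separately for $1<p\le2$ and $p>2$, and assume $\sum a_n^p<\infty$, which excludes $a_n=n^{-1/p}$.

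The two theorems below are Li's, and our contribution is their proofs. The starting point is that the inequality

$$\sum_{j=n}^k a_j\xi_j\le\varepsilon\Big(1+\sum_{j=n}^k a_j\Big)\qquad\text{can be written as}\qquad\sum_{j=n}^k a_j(\xi_j-\varepsilon)\le\varepsilon .$$

Sums of this kind are controlled over all intervals at once by the queueing recursion $w\mapsto(w+z)^+$ of Lindley (1952).

Run backward in time, the recursion gives a small correction to $X_n$ that absorbs the errors. This replaces both contradiction arguments in Li's proof of sufficiency, one for the lower limit and one for upcrossings. Run forward, the recursion gives a maximal inequality that verifies the criterion directly. Li's verification uses a series convergence theorem for $p<2$. For $p\ge2$ it combines an exponential estimate on long intervals, a Rosenthal-type inequality on short intervals, Chow's maximal inequality, and interpolation along a subsequence. None of these is needed here, nor is any martingale convergence theorem.

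Some of our ingredients are classical. Lemma 4.1 is a one-sided form of the condition of Dvoretzky (1956), and the pathwise iteration of such bounds goes back to Derman and Sacks (1959). Adding a correction to the iterate is a standard device, related to the decomposition condition studied by Wang, Chong and Kulkarni (1996). Our correction is given by the supremum formula for waiting times (see Loynes (1962)). Taking powers of a reflected walk is familiar from queueing theory (see Kiefer and Wolfowitz (1956)), and the stopping argument in Lemma 5.1 is the one used for Kolmogorov's inequality. Related bounds under negative drift were given by Pemantle and Rosenthal (1999) and Hajek (2014).

Section 2 states the convergence criterion and Section 3 the moment conditions. The proofs are in Sections 4 and 5, respectively. Li's two supplementary results, on mean square convergence and on errors with only unconditional moment bounds, are not considered.

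## 2. The Convergence Criterion

We assume that $M:\mathbb R\to\mathbb R$ is a Borel function with the following properties:

(M1) There are constants $c,d>0$ such that $|M(x)-\alpha|\le c+d|x|$ for all $x$.

(M2) For each $\delta>0$, the number $\psi(\delta)=\inf_{|x-\theta|\ge\delta}|M(x)-\alpha|$ is positive.

(M3) $(x-\theta)(M(x)-\alpha)>0$ whenever $x\ne\theta$.

The steps are real numbers satisfying

(A) $a_n>0$, $\ a_n\to0$, and $\sum_{n=1}^\infty a_n=\infty$.

Given real random variables $X_1$ and $Y_1,Y_2,\ldots$, put

$$X_{n+1}=X_n-a_n(Y_n-\alpha),\qquad \xi_n=Y_n-M(X_n), \tag{2.1}$$

and

$$R_n=\sup_{k\ge n}\frac{\left|\sum_{j=n}^k a_j\xi_j\right|}{1+\sum_{j=n}^k a_j}. \tag{2.2}$$

**Theorem 2.1** (Li (1994, Theorem 2.1))**.** *Assume* (M1)-(M3), (A) *and* (2.1). *If $R_n\to0$ a.s., then $X_n\to\theta$ a.s. When $M$ is continuous at $\theta$, the converse also holds.*

Both implications are proved path by path. The usual assumption that $Y_n$ is conditionally unbiased is therefore not needed in this theorem.

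## 3. Moment Conditions for Martingale Differences

In this section $\{\xi_n\}$ is any martingale difference sequence with respect to a filtration $\{\mathcal F_n,n\ge0\}$, and $R_n$ is defined by (2.2).

**Theorem 3.1** (Li (1994, Theorem 3.1))**.** *Let $p\ge1$ and $a_n=n^{-1/p}$. Suppose there is a Borel function $\Phi:(0,\infty)\to[0,1]$ such that*

$$P\{|\xi_n|>t\mid\mathcal F_{n-1}\}\le\Phi(t)\quad\text{a.s. for each } n\ge1 \text{ and } t>0, \tag{3.1}$$

$$\int_0^\infty t^{p-1}\Phi(t)\,dt<\infty. \tag{3.2}$$

*Then $R_n\to0$ a.s.*

**Remark 3.1.** In place of (3.2), Li assumes that $\Phi(t)\to0$ as $t\to\infty$ and $\int_0^\infty s^p|d\Phi(s)|<\infty$. In that case $\Phi(t)\le\int_{[t,\infty)}|d\Phi(s)|$ for almost every $t$, so Tonelli's theorem gives

$$p\int_0^\infty t^{p-1}\Phi(t)\,dt\le\int_0^\infty s^p|d\Phi(s)|.$$

Thus Li's hypotheses imply ours, with $\min(\Phi,1)$ in place of $\Phi$.

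**Corollary 3.1.** *Let $p\ge1$ and $a_n=n^{-1/p}$, and let the $\xi_n$ be i.i.d. with mean zero. Then $R_n\to0$ a.s. if and only if $E|\xi_1|^p<\infty$.*

## 4. Proofs for Section 2

After a translation, which changes only the constant $c$, we may take $\alpha=\theta=0$. Then

$$X_{n+1}=X_n-a_nM(X_n)-a_n\xi_n. \tag{4.1}$$

We first bound a step without error.

**Lemma 4.1.** *Assume* (M1)-(M3). *If $\delta>0$ and $0<a\le\min(1/d,\delta/c)$, then*

$$x-aM(x)\le\max\{\delta,\ x-a\psi(\delta)\}\quad\text{for all } x.$$

**Proof.** If $x\ge\delta$, then $M(x)\ge\psi(\delta)$. If $0<x<\delta$, then $x-aM(x)<x<\delta$. If $x\le0$, then $x-aM(x)\le(1-ad)x+ac\le\delta$. ∎

**Proof of Theorem 2.1.** *Sufficiency.* Fix a path on which $R_n\to0$. Let $\delta>0$ and $\varepsilon=\min(\delta,\psi(\delta)/2)$. Choose $N$ so that $R_n\le\varepsilon$ and $a_n\le\min(1,1/d,\delta/c)$ for all $n\ge N$. For these $n$ define

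$$r_n=\sup_{k\ge n-1}\ \sum_{j=n}^k a_j(-\xi_j-\varepsilon),$$

where the empty sum is $0$. Since $R_n\le\varepsilon$, we have $0\le r_n\le\varepsilon$. Splitting off the term $j=n$ gives $r_n\ge r_{n+1}-a_n\xi_n-\varepsilon a_n$. By (4.1) and Lemma 4.1, the sequence $V_n=X_n+r_n$ therefore satisfies

$$V_{n+1}\le\max\{\delta,\ X_n-2\varepsilon a_n\}+r_n+\varepsilon a_n\le\max\{3\delta,\ V_n-\varepsilon a_n\}.$$

By induction, for $k\ge N$,

$$X_{k+1}\le V_{k+1}\le\max\Big\{3\delta,\ V_N-\varepsilon\sum_{j=N}^k a_j\Big\}.$$

By (A), the right side equals $3\delta$ for all large $k$. As $\delta$ is arbitrary, $\limsup X_n\le0$. The same argument applied to $-X_n$, $-\xi_n$ and $x\mapsto-M(-x)$ gives $\liminf X_n\ge0$.

*Necessity.* Summing (4.1) gives $\sum_{j=n}^k a_j\xi_j=X_n-X_{k+1}-\sum_{j=n}^k a_jM(X_j)$, and so

$$R_n\le2\sup_{j\ge n}|X_j|+\sup_{j\ge n}|M(X_j)|.$$

Continuity at $0$ and (M3) imply that $M(x)\to M(0)=0$ as $x\to0$. Hence $R_n\to0$ on every path on which $X_n\to0$. ∎

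## 5. Proofs for Section 3

Write $x^+=\max(x,0)$. The following inequality controls both endpoints of a sum simultaneously.

**Lemma 5.1.** *For $m>1$ and $\gamma>0$ there is a finite constant $K=K(m,\gamma)$ with the following property. Let $\{z_j,j\ge N\}$ be adapted to $\{\mathcal F_j\}$, with $E|z_j|^m<\infty$ and*

$$E\{z_j+\gamma|z_j|\mid\mathcal F_{j-1}\}\le0\quad\text{a.s. for } j\ge N. \tag{5.1}$$

*Then, for every $\lambda>0$,*

$$P\Big\{\sum_{j=n}^k z_j>\lambda\ \text{ for some } k\ge n\ge N\Big\}\le\frac{K}{\lambda^m}\sum_{j=N}^\infty E|z_j|^m.$$

**Proof.** Let

$$K=\sup_{t\ne0}\frac{|1+t|^m-1-m(t+\gamma|t|)}{|t|^m}.$$

The ratio is continuous for $t\ne0$ and tends to $1$ as $|t|\to\infty$. It is negative near $0$, because $|1+t|^m-1-mt=o(|t|)$. Hence $1\le K<\infty$. For $w\ge0$ and real $z$ we obtain

$$|w+z|^m\le w^m+mw^{m-1}(z+\gamma|z|)+K|z|^m, \tag{5.2}$$

by taking $t=z/w$ if $w>0$, and from $K\ge1$ if $w=0$.

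Put $W_{N-1}=0$ and $W_j=(W_{j-1}+z_j)^+$ for $j\ge N$. Then $W_k\ge\sum_{j=n}^k z_j$ whenever $k\ge n\ge N$. It thus suffices to bound $P\{\tau<\infty\}$, where $\tau=\inf\{j\ge N:W_j>\lambda\}$.

The event $\{\tau\ge j\}$ belongs to $\mathcal F_{j-1}$, and $0\le W_{j-1}\le\lambda$ on it. So (5.2) and (5.1) give

$$E\big[(W_j^m-W_{j-1}^m)1_{\{\tau\ge j\}}\big]\le KE|z_j|^m.$$

Summing over $N\le j\le k$ yields

$$\lambda^mP\{\tau\le k\}\le EW_{\min(\tau,k)}^m\le K\sum_{j=N}^kE|z_j|^m.$$

Now let $k\to\infty$. ∎

**Proof of Theorem 3.1.** Let $m=2p$, and let $\eta_j$ be the point of $[-1/a_j,1/a_j]$ nearest to $\xi_j$. We have $a_j^m=j^{-2}$, and $\sum_{j\ge s}j^{-2}\le2/s$ for $s>0$. Therefore

$$\sum_{j=1}^\infty E|a_j\eta_j|^m\le\sum_{j=1}^\infty\frac1{j^2}\int_0^{j^{1/p}}mt^{m-1}\Phi(t)\,dt\le2m\int_0^\infty t^{p-1}\Phi(t)\,dt<\infty. \tag{5.3}$$

Since $|a_j\eta_j|=1$ whenever $\eta_j\ne\xi_j$, this also shows that $\sum_jP\{\eta_j\ne\xi_j\}<\infty$.

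Let $\mu=\int_0^\infty\Phi(t)\,dt$, which is finite by (3.2) and $\Phi\le1$. Recall that $E\{\xi_j\mid\mathcal F_{j-1}\}=0$, and note that $|\xi_j-\eta_j|=(|\xi_j|-1/a_j)^+$. Integrating (3.1) then gives, almost surely,

$$E\{|\eta_j|\mid\mathcal F_{j-1}\}\le\mu,\qquad E\{\eta_j\mid\mathcal F_{j-1}\}\le\int_{1/a_j}^\infty\Phi(t)\,dt.$$

Fix $\varepsilon>0$, and let $N$ be so large that the last integral is at most $\varepsilon/2$ for $j\ge N$. Put

$$z_j=a_j(\eta_j-\varepsilon),\qquad\gamma=\frac{\varepsilon}{2(\mu+\varepsilon)}.$$

For $j\ge N$,

$$E\{z_j+\gamma|z_j|\mid\mathcal F_{j-1}\}\le a_j\Big(\frac\varepsilon2-\varepsilon+\gamma(\mu+\varepsilon)\Big)=0.$$

Also $E|z_j|^m\le2^m(E|a_j\eta_j|^m+\varepsilon^ma_j^m)$, which is summable by (5.3) and $a_j^m=j^{-2}$. Lemma 5.1 with $\lambda=\varepsilon$ gives

$$P\Big\{\sum_{j=n}^k a_j(\xi_j-\varepsilon)>\varepsilon\ \text{ for some } k\ge n\ge N\Big\}\le\sum_{j=N}^\infty P\{\eta_j\ne\xi_j\}+\frac K{\varepsilon^m}\sum_{j=N}^\infty E|z_j|^m.$$

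The right side tends to $0$ as $N\to\infty$. The same argument applies to $\{-\xi_j\}$. Hence $P\{\sup_{n\ge N}R_n>\varepsilon\}\to0$ for every $\varepsilon>0$, which means that $R_n\to0$ a.s. ∎

**Proof of Corollary 3.1.** If $E|\xi_1|^p<\infty$, apply Theorem 3.1 with the natural filtration and $\Phi(t)=P\{|\xi_1|>t\}$.

Conversely, taking $k=n$ in (2.2) shows that $n^{-1/p}|\xi_n|\le2R_n$. If $R_n\to0$ a.s., then almost surely only finitely many of the independent events $\{|\xi_n|^p>n\}$ occur. The second Borel-Cantelli lemma gives $\sum_nP\{|\xi_1|^p>n\}<\infty$, and so $E|\xi_1|^p<\infty$. ∎

## References

Bingham, N. H. and Tenenbaum, G. (1986). Riesz and Valiron means and fractional moments. *Math. Proc. Cambridge Philos. Soc.* **99**, 143–149.

Chow, Y. S. (1973). Delayed sums and Borel summability of independent, identically distributed random variables. *Bull. Inst. Math. Acad. Sinica* **1**, 207–220.

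Derman, C. and Sacks, J. (1959). On Dvoretzky's stochastic approximation theorem. *Ann. Math. Statist.* **30**, 601–606.

Dvoretzky, A. (1956). On stochastic approximation. *Proc. 3rd Berkeley Symp. Math. Statist. Probab.* **1**, 39–55.

Hajek, B. (2014). A maximal inequality for supermartingales. *Electron. Commun. Probab.* **19**. arXiv:0911.4444.

Karandikar, R. L., Rao, B. V. and Vidyasagar, M. (2025). Revisiting stochastic approximation and stochastic gradient descent. arXiv:2505.11343.

Kiefer, J. and Wolfowitz, J. (1956). On the characteristics of the general queueing process, with applications to random walk. *Ann. Math. Statist.* **27**, 147–161.

Kulkarni, S. R. and Horn, C. S. (1996). An alternative proof for convergence of stochastic approximation algorithms. *IEEE Trans. Automat. Control* **41**, 419–424.

Li, G. (1994). Almost sure convergence of stochastic approximation procedures. *Statist. Sinica* **4**, 361–372.

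Lindley, D. V. (1952). The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* **48**, 277–289.

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* **58**, 497–520.

Nguyen, H. H., Nguyen, Q., Nguyen, A. D. and Maguluri, S. T. (2026). Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

Pemantle, R. and Rosenthal, J. S. (1999). Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Process. Appl.* **82**, 143–155.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22**, 400–407.

Wang, I.-J., Chong, E. K. P. and Kulkarni, S. R. (1996). Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Adv. Appl. Probab.* **28**, 784–801.
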